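# When Do Nonconvex Penalties Help? The Sample Complexity of Convex Programs for One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties were brought into one-bit compressed sensing to remove the factor $\log d$ for strong signals, but what the best convex program can achieve was left open. We determine it for Gaussian measurements and every link function. Consider $s$-sparse unit signals whose nonzero entries have magnitude at least $a$, with $s$ at least polylogarithmic in $d/\epsilon$. The best convex program reaches error $\epsilon$ with order

$$\frac{s}{I(\epsilon)}+\frac{s\log(ed/s)}{\max\{I(\epsilon),\,sa^2\}}$$

measurements, where $I$ is an explicit functional of the link. The lower bound holds simultaneously for all permutation-symmetric convex programs, even those tuned with knowledge of the data and the signal. A nonconvex penalty replaces $sa^2$ by $I(a\sqrt s)$ at every local minimizer. Without noise, it therefore reaches the oracle rate for polynomially weaker signals than any such program. With random sign flips, every such program needs order $s/\epsilon^2$ measurements. We also show that in linear regression no symmetric convex M-estimator reaches the oracle rate, however strong the signal.

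## 1. Introduction

In one-bit compressed sensing (Boufounos & Baraniuk, 2008), an $s$-sparse unit vector $x^*\in\mathbb R^d$ is estimated from noisy signs of $n$ linear measurements. Zhang et al. (2014) reached error $\epsilon$ from $O(s\log d/\epsilon^2)$ measurements with an $\ell_1$ penalty. Zhu & Gu (2015) asked whether nonconvex penalties offer an advantage, and obtained $O(s/\epsilon^2)$ for strong signals with the minimax concave penalty.

Comparing two upper bounds does not settle that question, since another convex loss or penalty might do as well. One needs the sample complexity of convex programming as a whole. Our contributions are as follows.

- We determine this sample complexity for every link and every signal strength, up to a factor depending only on the correlation parameter $\gamma$ of the link (Corollary 4.11). The main step is a lower bound over all symmetric convex programs (Theorem 4.10).
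- Under a constant noise level, the two rates of Zhu & Gu are those of the best convex program, with $\log(ed/s)$ in place of $\log d$. No convex program improves the exponent of $\epsilon$, even under random sign flips, where $\widetilde O(s/\epsilon)$ measurements suffice in principle.
- Under low noise, nonconvex penalties have a provable advantage. In the noiseless model, convex programs reach the oracle error $s/n$ exactly when $a\gtrsim\sqrt{\log(ed/s)/n}$. A nonconvex penalty needs only $a\gtrsim\sqrt s\log(ed/s)/n$ (Theorem 4.5).
- In linear regression, the logarithmic loss of convex programs persists at all large signal strengths (Theorem 4.12).

Section 2 discusses earlier work and Section 3 defines the programs. Section 4 contains the main results and their proofs. Section 5 evaluates the bounds for standard noise models, and Section 6 concludes.

## 2. Related Work

Convex programs for one-bit compressed sensing were introduced by Plan & Vershynin (2013a;b). Rates of order $\epsilon^{-2}$ are known for the linear, squared and hinge losses (Zhang et al., 2014; Plan & Vershynin, 2016; Genzel & Stollenwerk, 2020). Huang & Yan (2018) studied further nonconvex penalties. Binary iterative hard thresholding, a nonconvex method, needs $\widetilde O(s/\epsilon)$ noiseless measurements (Matsumoto & Mazumdar, 2022). It is also nearly optimal under logistic noise (Matsumoto & Mazumdar, 2025; Hsu & Mazumdar, 2024). Stojanovic et al. (2024) proved a lower bound for one particular convex program, the maximum $\ell_1$-margin classifier.

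The view that oracle behavior requires nonconvexity goes back to Fan & Li (2001). Bellec (2018) quantified the bias of convex penalized least squares. The closest results on entire classes of convex estimators are those of Celentano & Montanari (2022), for penalties in linear regression, and Taheri et al. (2020), for losses in binary models. Both are asymptotic, with $n$ proportional to $d$. Our bound is nonasymptotic, allows sublinear sparsity, and ranges over the loss and the penalty together.

Several ingredients are borrowed. The functional $I$ combines the antitonic information of Feng et al. (2024) with the Gaussian smoothing of Gupta et al. (2022). The upper bounds use the $k$-support norm (Argyriou et al., 2012), the trimmed Lasso (Bertsimas et al., 2017) and multi-stage convex relaxation (Zhang, 2010). Uniform estimates for sorted projections, related to Lemma 4.8, appear in Bartl & Mendelson (2022).

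## 3. The Proposed Method

### 3.1. Background

We use the model of Plan & Vershynin (2013a). The pairs $(u_i,y_i)$ are independent, with $u_i\sim N(0,\mathrm{Id}_d)$, $y_i\in\{-1,1\}$ and

$$\mathrm E(y_i\mid u_i)=\theta(\langle u_i,x^*\rangle),\qquad \gamma:=\mathrm E[\theta(g)g]>0 .$$

The link $\theta:\mathbb R\to[-1,1]$ is otherwise an arbitrary measurable function. Throughout, $g$ is an independent standard Gaussian scalar or vector, and $\varphi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $\Lambda=\log(ed/s)$.

Let $\mathcal X(s,a)$ be the set of unit vectors with exactly $s$ nonzero entries, each of magnitude at least $a$. We write $S$ for the support of $x^*$, $U$ for the matrix with rows $u_i$, and $z=Ux^*$. The pair $(Y,Z)$ is a copy of $(y_1,z_1)$. We may represent

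$$U=z\,x^{*\top}+G\,(\mathrm{Id}-x^*x^{*\top}),\tag{3.1}$$

where $G$ is a standard Gaussian matrix independent of $(y,z)$.

### 3.2. Convex Programs and Convex Information

Below, $\pi$ ranges over permutations of the $d$ coordinates, and $\rho$ ranges over permutations of the $n$ measurements that fix $y$.

**Definition 3.1.** A *symmetric convex program* is a problem $\min_x F(Ux,x)$, where $F:\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ is convex, lower semicontinuous, and satisfies $F(\rho w,\pi x)=F(w,x)$. It *succeeds* if its minimum is finite and attained, and every minimizer $x$ is nonzero and satisfies $\big\|x/\|x\|-x^*\big\|\le\epsilon$.

The function $F$ need not be smooth or separable, and it may encode constraints. The definition covers both programs of Plan & Vershynin (2013a;b). It also covers any convex loss combined with an $\ell_p$, elastic net or sorted $\ell_1$ penalty. Let $N_{\rm cvx}(s,d,a,\epsilon)$ be the least $n$ for which some rule $y\mapsto F$ succeeds with probability at least $0.9$ for each $x^*\in\mathcal X(s,a)$.

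**Definition 3.2.** Fix $t>0$. A bounded function $\psi(y,w)$ is *admissible* if it is nondecreasing in $w$ and $\mathrm E\,\psi(Y,Z+tg)^2\le1$. The *convex information* is

$$I(t)=\sup_{\psi\text{ admissible}}\big(\mathrm E[g\,\psi(Y,Z+tg)]\big)^2 .$$

It measures how well the derivative of a convex loss can detect a perturbation of size $t$.

**Lemma 3.3.** *For any law of $(Y,Z)$, we have $I(t)\le1$, and $I(t)/t^2$ is nonincreasing. If $Z$ is standard normal, then $I(t)\ge t^2/(1+t^2)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, let $t'<t$ and write $tg=t'g_1+\sqrt{t^2-t'^2}\,g_2$ with $g_1,g_2$ independent standard normals. If $\psi$ is admissible for $t$, its average over $g_2$ is admissible for $t'$ by Jensen's inequality. The correlation of this average with $g_1$ is $(t'/t)\,\mathrm E[g\psi]$. For the last claim, use truncations of $\psi(y,w)=w/\sqrt{1+t^2}$. □

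### 3.3. One-bit Compressed Sensing with Convex and Nonconvex Penalties

For each $t$, fix an admissible $\psi_t$ with $\mathrm E[g\psi_t(Y,Z+tg)]\ge\sqrt{I(t)}/2$. Any other fixed fraction would only change constants. Define a convex loss $\ell_t$ and a weight $\omega_t$ by

$$\ell_t'(y,w)=\mathrm E\,\psi_t(y,w+tg),\qquad \omega_t(y,w)=t\,\ell_t''(y,w)=\mathrm E[g\,\psi_t(y,w+tg)]\ge0,$$

with derivatives taken in $w$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathrm E\,\ell_t'(Y,Z)^2\le1,\qquad \mathrm E\,\omega_t(Y,Z)^2\le1,\qquad \mathrm E\,\omega_t(Y,Z)\ge\sqrt{I(t)}/2.\tag{3.2}$$

**Lemma 3.4.** *For each $(y,w)$ there is a sign $e\in\{-1,1\}$ such that, for all $\zeta\in\mathbb R$ and $0\le r\le t$,*

$$\ell_t(y,w+\zeta)-\ell_t(y,w)-\ell_t'(y,w)\zeta\ \ge\ \frac r{4t}\,\omega_t(y,w)\,(e\zeta-r)_+ .$$

*Proof.* We have $\omega_t(y,w)=\int\varphi((b-w)/t)\,d\psi_t(y,b)$. Choose $e$ so that the half-line $\{b:e(b-w)\ge0\}$ carries at least half of this integral. For $v\ge0$ and $0\le v'\le1$ we have $\varphi(v-v')\ge\varphi(v)/2$. Hence $\ell_t''\ge\omega_t(y,w)/(4t)$ between $w$ and $w+et$. Now apply Taylor's formula with integral remainder. □

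Let $0<\epsilon\le1$ and $t_0=\epsilon/4$, and let $t_1>0$ be a second scale. Our loss is

$$\mathcal L(x)=\frac1n\sum_{i=1}^n\Big[\ell_{t_0}(y_i,\langle u_i,x\rangle)+\ell_{t_1}(y_i,\langle u_i,x\rangle)-\frac{500}{\gamma}\,y_i\langle u_i,x\rangle\Big].\tag{3.3}$$

The last term is a multiple of the linear loss used by Zhu & Gu, and it pushes solutions toward the unit sphere. The first two terms supply curvature. With $C_0$ the constant from Lemma 4.1, put

$$\lambda=\frac{C_0}{\gamma}\sqrt{\frac\Lambda n},\qquad \delta=\frac{C_0}{\gamma}\sqrt{\frac sn}.$$

Let $K_s$ be the convex hull of the $s$-sparse vectors of norm at most one. We study three estimators:

$$\min_{x\in K_s}\ \mathcal L(x),\tag{3.4}$$

$$\min_{\|x\|\le1}\ \mathcal L(x)+\lambda\|x\|_1,\tag{3.5}$$

$$\min_{\|x\|\le1}\ \mathcal L(x)+\lambda\min_{|T|=s}\|x_{T^c}\|_1 .\tag{3.6}$$

The first two are symmetric convex programs, and for them we take $t_1=t_0$. The third has a nonconvex penalty, and for it we take $t_1=a\sqrt s$. It can be handled by a short sequence of convex problems.

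**Algorithm 1** Multi-stage relaxation of (3.6)

1. Set $T=\emptyset$.
2. Repeat $1+\lceil\log\Lambda\rceil$ times:
   - let $x$ minimize $\mathcal L(x)+\lambda\|x_{T^c}\|_1$ over $\|x\|\le1$;
   - let $T$ index the $s$ largest entries of $x$ in magnitude.
3. Output $x$.

## 4. Main Results

We prove the upper bounds first and the lower bound afterward. Since $\big\|x/\|x\|-x^*\big\|\le2\|x-x^*\|$, it suffices in the upper bounds to show $\|x-x^*\|\le\epsilon/2$.

### 4.1. Oracle Rate of a Convex Program for Strong Signals

For $\|x\|\le1$, write $x=(1-q)x^*+h$ with $h\perp x^*$. Then $q\ge0$, $h_{S^c}=x_{S^c}$ and $\|x-x^*\|\le q+\|h\|$. The following lemma describes the growth of the loss.

**Lemma 4.1.** *There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose $n\ge C/(\gamma^2I(t))$ for both $t\in\{t_0,t_1\}$. With probability at least $0.9$, for both $t$ and all $\|x\|\le1$,*

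$$\mathcal L(x)-\mathcal L(x^*)\ \ge\ 2q+c_0\sqrt{I(t)}\,\|h\|\min\Big\{1,\frac{\|h\|}t\Big\}-\delta\|h\|-\lambda\|x_{S^c}\|_1 .\tag{4.1}$$

*Proof.* Write $\omega_i=\omega_t(y_i,z_i)$, and let $e_i$ be the corresponding sign from Lemma 3.4. Let $\xi_i$ be the derivative at $z_i$ of the $i$-th summand in (3.3).

By (3.2) and the Markov and Chebyshev inequalities, the following hold for both $t$ with probability at least $0.93$:

- the averages over $i$ of $z_i^2$, $\ell_t'(y_i,z_i)^2$ and $\omega_i^2$ are at most $100$;
- the average of $y_iz_i$ is at least $\gamma/2$;
- the average of $\omega_i$ is at least $\sqrt{I(t)}/4$.

Condition on such $(y,z)$. Then

$$-\frac1n\sum_i\xi_iz_i\ge50,\qquad \frac1n\sum_i\omega_i|z_i|\le100,\qquad\|\xi\|\le\frac{C\sqrt n}\gamma.\tag{4.2}$$

Define the norm $\|h\|_\circ=\sqrt s\|h\|+\sqrt\Lambda\|h_{S^c}\|_1$. We have

$$\langle g,h\rangle\le\sqrt{2\Lambda}\,\|h_{S^c}\|_1+\|h\|\Big(\|g_S\|^2+\sum_{j\notin S}(|g_j|-\sqrt{2\Lambda})_+^2\Big)^{1/2}.$$

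The expression in parentheses has mean at most $s+d\exp(-\Lambda)\le2s$. Hence $\mathrm E\sup_{\|h\|_\circ\le1}\langle g,h\rangle\le C$. Let $G_i$ be the rows of $G$. Symmetrization, the contraction principle (Ledoux & Talagrand, 1991) and Markov's inequality give, with conditional probability at least $0.97$, for both $t$ and all $h$,

$$\sum_i\xi_i\langle G_i,h\rangle\ge-C\|\xi\|\,\|h\|_\circ,\qquad \sum_i\omega_i\big(e_i\langle G_i,h\rangle\big)_+\ge\frac{\|h\|}{\sqrt{2\pi}}\sum_i\omega_i-C\|\omega\|\,\|h\|_\circ .\tag{4.3}$$

By (3.1), $\langle u_i,x\rangle=z_i+\zeta_i$ with $\zeta_i=\langle G_i,h\rangle-qz_i$. Moreover,

$$(e_i\zeta_i-r)_+\ge(e_i\langle G_i,h\rangle)_+-r-q|z_i|.$$

Apply Lemma 3.4 to $\ell_t$, and convexity to the other terms of (3.3). With (4.2) and (4.3), this yields, for $0\le r\le t$,

$$\mathcal L(x)-\mathcal L(x^*)\ge25q+\frac r{4t}\Big(\frac{\|h\|}{\sqrt{2\pi}}-r\Big)\frac1n\sum_i\omega_i-\frac{C\|h\|_\circ}{\gamma\sqrt n}.$$

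Taking $r=\min\{t,\|h\|/6\}$ gives (4.1). □

**Theorem 4.2.** *Let $x^*\in\mathcal X(s,a)$ and $n\ge C\gamma^{-2}\big(s/I(\epsilon)+\Lambda/a^2\big)$. Then (3.4) succeeds with probability at least $0.9$.*

*Proof.* Let $x$ be $s$-sparse with $\|x\|\le1$, and suppose it has $k$ nonzero entries outside $S$. Then it vanishes on at least $k$ coordinates of $S$, so

$$2a\|x_{S^c}\|_1\le ka^2+\|x_{S^c}\|^2\le\|x-x^*\|^2\le2q .$$

Since $q$ is affine in $x$, the inequality $a\|x_{S^c}\|_1\le q$ extends to $K_s$.

Lemma 3.3 gives $I(t_0)\ge I(\epsilon)/16$. The assumption on $n$ therefore ensures $\lambda\le a$ and $\delta<c_0\sqrt{I(t_0)}$. At a minimizer, (4.1) becomes

$$q+c_0\sqrt{I(t_0)}\,\|h\|\min\{1,\|h\|/t_0\}\le\delta\|h\|.$$

Hence $q\le\|h\|<t_0$, and $\|x-x^*\|\le\epsilon/2$. □

Once $n\gtrsim\Lambda/(\gamma a)^2$, the accuracy of this convex program does not depend on $d$.

### 4.2. Sample Complexity for General Signals

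The next lemma covers (3.5), (3.6) and Algorithm 1.

**Lemma 4.3.** *Suppose (4.1) holds and $n\ge Cs\Lambda/\gamma^2$. Let $|T|\le s$ and $D=|S\triangle T|$. Every minimizer of $\mathcal L(x)+\lambda\|x_{T^c}\|_1$ over the unit ball satisfies $\|x-x^*\|\le2\|h\|$ and*

$$c_0\sqrt{I(t)}\,\min\{1,\|h\|/t\}\le\delta+\lambda\sqrt D,\qquad t\in\{t_0,t_1\}.\tag{4.4}$$

*Proof.* Comparison with $x^*$ gives

$$\mathcal L(x)-\mathcal L(x^*)\le\lambda\|(x-x^*)_{S\setminus T}\|_1-\lambda\|x_{(S\cup T)^c}\|_1.$$

Therefore

$$\mathcal L(x)-\mathcal L(x^*)+\lambda\|x_{S^c}\|_1\le\lambda\|(x-x^*)_{S\triangle T}\|_1\le\lambda\sqrt D\,(q+\|h\|).$$

The assumption on $n$ gives $\delta+\lambda\sqrt D\le1$. Inserting (4.1), we obtain

$$q+c_0\sqrt{I(t)}\,\|h\|\min\{1,\|h\|/t\}\le(\delta+\lambda\sqrt D)\|h\|,$$

which proves both claims. □

**Theorem 4.4.** *Let $x^*\in\mathcal X(s,0)$ and $n\ge C\gamma^{-2}s\Lambda/I(\epsilon)$. Then (3.5) succeeds with probability at least $0.9$.*

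*Proof.* Take $T=\emptyset$ and $t=t_0$. The right side of (4.4) is less than $c_0\sqrt{I(t_0)}$, so $\|h\|<t_0$. □

**Theorem 4.5.** *Let $x^*\in\mathcal X(s,a)$ with $a>0$, and let*

$$n\ge\frac C{\gamma^2}\Big(\frac s{I(\epsilon)}+\frac{s\Lambda}{I(a\sqrt s)}\Big).$$

*With probability at least $0.9$, every local minimizer of (3.6) and the output of Algorithm 1 lie within $\epsilon/2$ of $x^*$.*

*Proof.* The assumption gives $2\delta<c_0\sqrt{I(t_0)}$ and $100\lambda\sqrt s\le c_0\sqrt{I(t_1)}$. Let $x,T,D$ be as in Lemma 4.3. There are two cases.

- If $D\le s/\Lambda$, then $\lambda\sqrt D\le\delta$. Inequality (4.4) with $t_0$ gives $\|x-x^*\|\le\epsilon/2$.
- If $D>s/\Lambda$, then (4.4) with $t_1$ gives $\min\{1,\|h\|/t_1\}\le\sqrt{D/s}/50<1$. Hence $\|x-x^*\|\le a\sqrt D/25$.

Suppose $T$ indexes the $s$ largest entries in magnitude of a vector $x'$. Match each $j\in S\setminus T$ with a distinct $j'\in T\setminus S$. Then $|x_j^*-x_j'|+|x'_{j'}|\ge a$. Summing squares over the $D/2$ pairs gives $a\sqrt D\le2\|x'-x^*\|$. Thus

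$$\|x-x^*\|\le\max\{\epsilon/2,\ \|x'-x^*\|/12\}.\tag{4.5}$$

Let $x$ be a local minimizer of (3.6), and let $T$ index its $s$ largest entries in magnitude. The convex function $\mathcal L+\lambda\|(\cdot)_{T^c}\|_1$ dominates the objective and equals it at $x$. So $x$ minimizes this function locally, hence globally. Now use (4.5) with $x'=x$.

In Algorithm 1, initially $D=s$, and each round in the second case divides $D$ by at least $100$. The first case therefore occurs within $1+\lceil\log\Lambda\rceil$ rounds. By (4.5), the error stays at most $\epsilon/2$ afterward. □

### 4.3. A Lower Bound for All Symmetric Convex Programs

Symmetry and convexity force a solution to have a dual vector $\alpha$ with two ordering properties. We show that, for an accurate solution, $\alpha$ lies in a set of small Gaussian width that does not depend on $G$. The entries of $G^\top\alpha$ then behave like independent noise, which conflicts with the second ordering property.

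The first lemma allows an offset $b$, which is zero except in Section 4.4.

**Lemma 4.6.** *Let $F$ be as in Definition 3.1 and let $b\in\mathbb R^n$. Suppose $F(Ux-b,x)$ attains a finite minimum, and let $x$ be the minimizer of least norm. If the entries of $x$ are not all equal, there is a unit vector $\alpha\in\mathbb R^n$ such that*

$$\langle\alpha,Ux-b\rangle\le\langle\rho\alpha,Ux-b\rangle\ \text{ for all }\rho,\qquad \langle U^\top\alpha,\pi x\rangle\le\langle U^\top\alpha,x\rangle\ \text{ for all }\pi.\tag{4.6}$$

*Proof.* Let $P=\operatorname{conv}\{\pi x\}$ and $Q=\operatorname{conv}\{\rho(Ux-b)\}$. Suppose $x'\in P$ and $Ux'-b\in Q$. By convexity and symmetry, $x'$ is a minimizer. Also $\|x'\|\le\|x\|$, so $x'=x$.

The point $x$ is extreme in $P$, so $P\setminus\{x\}$ is convex and nonempty. Its image under $x'\mapsto Ux'-b$ is disjoint from $Q$. By separation, some unit $\alpha$ satisfies $\langle\alpha,Ux'-b\rangle\le\langle\alpha,w\rangle$ for all $x'\in P\setminus\{x\}$ and $w\in Q$. By continuity this also holds for $x'=x$. Taking $x'=x$ gives the first claim, and taking $w=Ux-b$ gives the second. □

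Through Proposition 4.9, the pairs $(y_i,z_i)$ may be i.i.d. with any law on $\{-1,1\}\times\mathbb R$, and $G$ is an independent standard Gaussian matrix. Define

$$\operatorname{dis}(\alpha)=\langle\alpha,z\rangle-\min_\rho\langle\rho\alpha,z\rangle,\qquad A_\tau=\{\alpha:\|\alpha\|=1,\ \operatorname{dis}(\alpha)\le\tau\}.$$

The Gaussian width of a set $A$ is $\mathrm w(A)=\mathrm E_g\sup_{\alpha\in A}\langle\alpha,g\rangle$.

**Lemma 4.7.** *Fix $t>0$ and let $L=\log(en)$. With probability at least $0.99$ over $(y,z)$, for all $\tau\ge0$,*

$$\mathrm w(A_\tau)\le\tau/t+C\big(\sqrt{nI(t)}+L^{3/2}\big).$$

*Proof.* Given $g\in\mathbb R^n$, put $w=z+tg$. Let $X$ be the supremum of $\langle\beta,g\rangle$ over all $\|\beta\|\le1$ such that $\beta_i$ is nondecreasing in $w_i$ within each label class.

For $\alpha\in A_\tau$, let $\alpha'=\rho\alpha$ minimize $\langle\alpha',w\rangle$. Then $-\alpha'$ is one of the vectors $\beta$ above, and

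$$-t\langle\alpha,g\rangle\le\langle\alpha-\alpha',z\rangle-t\langle\alpha',g\rangle\le\tau+tX .$$

Thus $\mathrm w(A_\tau)\le\tau/t+\mathrm E_gX$. By Markov's inequality, it suffices to show $\mathrm EX\le C(\sqrt{nI(t)}+L^{3/2})$.

Let $H$ range over products of one label with a half-line. Write $N(H)$ for the number of points $(y_i,w_i)$ in $H$, and $\Gamma(H)$ for the sum of their $g_i$. Put $\mathbf 1_H=\mathbf 1\{(Y,Z+tg)\in H\}$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1). For a class of sets of bounded VC dimension, it states that with probability at least $1-1/n$ every count $N$ differs from its expectation by at most $C(\sqrt{LN}+L)$. Apply it to the sets $H$, $H\times\{g>v\}$ and $H\times\{g<-v\}$, and integrate over $0\le v\le C\sqrt L$. With probability at least $1-1/n$ we have $\max_i|g_i|\le C\sqrt L$, and then larger $v$ contribute $O(1)$.

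Consequently, with probability at least $1-2/n$, the following hold for all $H$:

- if $N(H)\ge L$, then $n\,\mathrm E\mathbf 1_H\le CN(H)$ and $|\Gamma(H)-n\,\mathrm E[g\mathbf 1_H]|\le CL\sqrt{N(H)}$;
- if $N(H)<L$, then $|\Gamma(H)|\le C\sqrt L\,N(H)\le CL\sqrt{N(H)}$.

Split $\beta$ into four parts according to label and sign. Consider a nonnegative part, again called $\beta$. It equals $\int_0^\infty\mathbf 1\{(y_i,w_i)\in H_v\}\,dv$ for nested upper half-lines $H_v$ within one label.

Let $\psi$ be the same integral of indicators, restricted to those $v$ with $N(H_v)\ge L$. It is bounded and nondecreasing. Since the sets are nested,

$$n\,\mathrm E\psi^2\le C\iint N(H_v\cap H_{v'})\,dv\,dv'=C\|\beta\|^2\le C .$$

By Definition 3.2, $n\,\mathrm E[g\psi]\le C\sqrt{nI(t)}$. If $\beta_{(k)}$ are the entries in decreasing order, then

$$\int_0^\infty\sqrt{N(H_v)}\,dv=\sum_k\beta_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt L .$$

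Hence $\langle\beta,g\rangle=\int\Gamma(H_v)\,dv\le C(\sqrt{nI(t)}+L^{3/2})$. Nonpositive parts are treated identically, with lower half-lines. Finally, $X\le\|g\|$, so the exceptional event contributes at most $\sqrt2$ to $\mathrm EX$. □

For $h\in\mathbb R^J$, define $f_h(v)=\max_\pi\langle v,\pi h\rangle$, with the maximum over permutations of $J$. Let $G_J$ consist of the columns of $G$ indexed by $J$.

**Lemma 4.8.** *Fix a nonempty set $A$ of unit vectors, a set $J\subseteq\{1,\dots,d\}$ and $u>0$. With probability at least $1-2\exp(-u^2)$, for all $\alpha\in A$ and $h\in\mathbb R^J$,*

$$\big|f_h(G_J^\top\alpha)-\mathrm Ef_h(g)\big|\le C\|h\|\big(\mathrm w(A)+\log(ed)+u\big).$$

*Proof.* Gordon's inequalities (Gordon, 1985) state that, for sets $A,B$ of unit vectors,

$$\mathrm w(B)-\mathrm w(A)\le\mathrm E\inf_{\alpha\in A}\sup_{h\in B}\langle\alpha,G_Jh\rangle\le\mathrm E\sup_{\alpha\in A}\sup_{h\in B}\langle\alpha,G_Jh\rangle\le\mathrm w(B)+\mathrm w(A).$$

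Take $B$ to be the permutation orbit of $h/\|h\|$. Both extrema are $1$-Lipschitz in $G$. For fixed $h$, Gaussian concentration therefore bounds the deviation by $\|h\|(\mathrm w(A)+\sqrt2u)$, uniformly over $A$, with failure probability at most $2\exp(-u^2)$.

Let $\mathcal H$ be the set of nonincreasing vectors of norm at most $3$ with entries in the grid

$$\{0\}\cup\{\pm2^{-k}:0\le k\le\lceil\log_2d\rceil\}.$$

Such a vector is determined by the multiplicities of its values, so $\log|\mathcal H|\le C\log^2(ed)$. A union bound proves the lemma on $\mathcal H$.

For general $h$, we may assume that $h$ is a nonincreasing unit vector. Round each entry without bias to a neighboring grid point, using one common uniform threshold. The result is nonincreasing and has entries of magnitude at most $2|h_j|+1/d$, so it lies in $\mathcal H$. Thus $h\in\operatorname{conv}\mathcal H$. The map $h\mapsto f_h$ is linear on nonincreasing vectors, so the bound extends to $h$. □

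**Proposition 4.9.** *Let $s\ge C\log^3(end)$, and let $x^*$ be supported on a set $S$ of size $s$. Let $J_+,J_-$ be disjoint index sets, each of size at least $2s/5$, with*

$$40\epsilon/\sqrt s\le x_i^*-x_j^*\le\Delta\qquad\text{for all }i\in J_+,\ j\in J_- .$$

*With probability at least $0.95$, the following holds. Suppose $\|h\|\le2\epsilon$, $\|\alpha\|=1$ and $\kappa\in\mathbb R$. Put $x=x^*+h$ and $v=G^\top\alpha+\kappa x^*$, and assume that*

$$\langle\alpha,z+Gh\rangle\le\langle\rho\alpha,z+Gh\rangle\ \text{ for all }\rho,\qquad\langle v,\pi x\rangle\le\langle v,x\rangle\ \text{ for all }\pi.\tag{4.7}$$

*Then*

$$\log\frac{10|J_-|}s\le C\Big(\kappa^2\Delta^2+\frac{nI(\epsilon)}s\Big).\tag{4.8}$$

*Proof.* We will choose a small constant $c_1$ and then a large constant $K\ge1$. Until that choice, no other constant depends on them. Put

$$m=c_1\sqrt s+K\sqrt{nI(\epsilon)}+\log^{3/2}(end),\qquad\tau_k=2^kK\epsilon m\quad(k\ge0).$$

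Lemma 3.3 gives $I(K\epsilon)\le K^2I(\epsilon)$. By Lemma 4.7 with $t=K\epsilon$, we have $\mathrm w(A_{\tau_k})\le C2^km$ for all $k$.

Conditionally on $(y,z)$, apply Lemma 4.8 to each $A_{\tau_k}$ with $u=2^km$. With total probability at least $0.95$,

$$\big|f_{h'}(G_J^\top\alpha')-\mathrm Ef_{h'}(g)\big|\le C2^km\|h'\|\tag{4.9}$$

for all $k$, all $\alpha'\in A_{\tau_k}$, all $J\in\{S,S^c,J_+,J_-\}$ and all $h'\in\mathbb R^J$.

*Step 1: the dual vector lies in $A_{\tau_0}$.* Let $k$ be least with $\alpha\in A_{\tau_k}$. Let $\alpha^\circ=\rho\alpha$ minimize $\langle\alpha^\circ,z\rangle$, so that $\operatorname{dis}(\alpha^\circ)=0$. The first part of (4.7) gives

$$\operatorname{dis}(\alpha)\le\langle\alpha^\circ-\alpha,G_Sh_S\rangle+\langle\alpha^\circ-\alpha,G_{S^c}h_{S^c}\rangle .$$

By (4.9) and $\mathrm Ef_{\pm h_S}(g)\le\sqrt s\|h\|$, the first term is at most $C\epsilon(\sqrt s+2^km)$.

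On $S^c$ we have $x=h$ and $v=G^\top\alpha$. The second part of (4.7), applied to permutations of $S^c$, shows that

$$\langle\alpha,G_{S^c}h_{S^c}\rangle=f_{h_{S^c}}(G_{S^c}^\top\alpha).$$

The second term is therefore at most

$$f_{h_{S^c}}(G_{S^c}^\top\alpha^\circ)-f_{h_{S^c}}(G_{S^c}^\top\alpha)\le C\epsilon2^km .$$

The two expectations in (4.9) cancel here, so no sparsity of $h$ is needed.

Altogether, $\operatorname{dis}(\alpha)\le C_1\epsilon(\sqrt s+2^km)$ for a universal $C_1\ge1$. With $K=2C_1(1+1/c_1)$, this is at most $\tau_k/2$. Minimality of $k$ forces $k=0$.

*Step 2: comparing two coordinates.* Let $p=\lfloor s/20\rfloor$. If $h'$ is the indicator of $j$ coordinates, then $f_{h'}$ is the sum of the $j$ largest entries. Applying (4.9) with $j=p$ and $j=2p$ controls the average of the entries of $G_{J_-}^\top\alpha$ ranked $p+1,\dots,2p$.

The $j$-th largest of $N\ge4j$ independent standard normals has mean at least $c\sqrt{\log(N/j)}$. Since $|J_-|/(2p)\ge10|J_-|/s\ge4$, at least $p$ indices $j\in J_-$ satisfy

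$$(G^\top\alpha)_j\ge c_2\sqrt{\log(10|J_-|/s)}-Cm/\sqrt s .$$

The same argument with $-h'$ shows that at least $p$ indices $i\in J_+$ satisfy $(G^\top\alpha)_i\le Cm/\sqrt s$.

At most $s/100<p$ entries of $h$ have magnitude $20\epsilon/\sqrt s$ or more. We can therefore choose such $i$ and $j$ with $x_i>x_j$. Transposing them in (4.7) gives $v_i\ge v_j$, and so

$$c_2\sqrt{\log(10|J_-|/s)}\le|\kappa|\Delta+C_2m/\sqrt s .$$

Choose $c_1=c_2/(4C_2)$. By the assumption on $s$, the first and third terms of $m$ contribute at most $c_2/2$ in total. This proves (4.8). □

We can now state the main theorem. Define

$$N^*=\frac s{I(\epsilon)}+\frac{s\Lambda}{\max\{I(\epsilon),\,sa^2\}}.$$

**Theorem 4.10.** *Let $d\ge2s$, $0\le a\le1/(2\sqrt s)$, $0<\epsilon\le1/80$ and $s\ge C\log^3(d/\epsilon)$. For any link and any $n\le cN^*$, there is $x^*\in\mathcal X(s,a)$ such that, with probability at least $0.9$, no symmetric convex program succeeds. More precisely, none has a least-norm minimizer whose direction is within $\epsilon$ of $x^*$.*

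*Proof.* By Lemma 3.3, $\epsilon^2\le2I(\epsilon)$. Hence $n\le4d/\epsilon^2$, and the condition on $s$ in Proposition 4.9 holds.

Split $S$ into $S_1$ and $S_2$, of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. We consider two unit signals in $\mathcal X(s,a)$, each positive and constant on $S_1$ and on $S_2$.

- **Signal I.** The value on $S_1$ exceeds the value on $S_2$ by $\Delta=40\epsilon/\sqrt s$. Take $(J_+,J_-)=(S_1,S_2)$.
- **Signal II.** The value on $S_1$ is $\Delta=\max\{a,40\epsilon/\sqrt s\}$. Take $(J_+,J_-)=(S_1,S^c)$.

Fix either signal. With probability at least $0.9$, the conclusion of Proposition 4.9 holds and $\|z-Gx^*\|\le15\sqrt n$.

Suppose some program has a least-norm minimizer $x$ whose direction is within $\epsilon$ of $x^*$. Its entries are not all equal, because $s\le d/2$. Lemma 4.6 provides $\alpha$, and (4.6) with $b=0$ is invariant under positive scaling of $x$. Rescale so that $x=x^*+h$ with $h\perp x^*$. Then $\|h\|\le2\epsilon$, and (3.1) gives

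$$Ux=z+Gh,\qquad U^\top\alpha=G^\top\alpha+\kappa x^*,\qquad\kappa=\langle\alpha,z-Gx^*\rangle .$$

Thus (4.7) holds with $|\kappa|\le15\sqrt n$.

Using $\epsilon^2\le2I(\epsilon)$, inequality (4.8) gives $n\ge c's/I(\epsilon)$ for Signal I. For Signal II it gives $n\ge c's\Lambda/\max\{I(\epsilon),sa^2\}$. If $n<c'N^*/2$, one of these inequalities is false, and the corresponding signal proves the theorem. □

A single event covers all programs. Cross-validation, or a choice of $F$ that depends on $U$ and $x^*$, therefore cannot avoid the bound. Together, Theorems 4.2, 4.4 and 4.10 give the following characterization.

**Corollary 4.11.** *Under the conditions of Theorem 4.10 on $s,d,a,\epsilon$, every link with $\gamma>0$ satisfies*

$$cN^*\le N_{\rm cvx}(s,d,a,\epsilon)\le C\gamma^{-2}N^* .$$

### 4.4. Comparison with Linear Regression

Signal strength helps a convex program only through $\kappa$ in (4.8). This term arises because the estimate is normalized. It vanishes in ordinary regression.

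**Theorem 4.12.** *Let $b=Ux^*+\sigma g$ with $\sigma>0$, $d\ge2s$ and $s\ge C\log^3(end)$. Let $x^*$ be any vector with exactly $s$ nonzero entries, each of magnitude at least $\sigma\sqrt{\Lambda/n}$. With probability at least $0.95$, the following holds for every lower semicontinuous convex $F$ that is permutation invariant in each argument. If $F(Ux-b,x)$ attains a finite minimum, its least-norm minimizer satisfies*

$$\|x-x^*\|\ge c\,\sigma\sqrt{s\Lambda/n}.$$

*Proof.* Changing the signs of $U$, $x^*$ and $x$ if necessary, assume that at least half of the nonzero entries are positive. Let $J_+$ index them, and let $J_-=S^c$. Set $y_i=1$, $z=Ux^*-b$ and $G=U$. Since $Z\sim N(0,\sigma^2)$,

$$I(t)\le\mathrm E\big[\mathrm E(g\mid Z+tg)^2\big]\le t^2/\sigma^2.$$

Put $\epsilon=c\sigma\sqrt{s\Lambda/n}$ with $c\le1/40$, and suppose $\|x-x^*\|\le\epsilon$. The gap between $J_+$ and $J_-$ prevents $x$ from being constant. Lemma 4.6 then gives (4.7) with $\kappa=0$. Now (4.8) yields $\Lambda\le Cc^2\Lambda$, which is false for small $c$. □

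Least squares on the true support has error $O(\sigma\sqrt{s/n})$ when $n\ge2s$. Theorem 4.12 shows that no symmetric convex choice of loss and penalty matches it when $d/s$ is large.

## 5. Standard Noise Models

In place of experiments, we evaluate the convex information.

**Proposition 5.1.** *Let $0<t\le1$.*

1. *If $|\theta|\le1-2\eta$ with $\eta>0$, then $t^2/2\le I(t)\le2t^2/\eta$.*
2. *Let $Y_0=\operatorname{sign}(Z+\sigma g')$, where $g'$ is an independent standard normal and $0\le\sigma\le1$. Let $Y$ be $Y_0$ flipped independently with probability $\eta\le1/4$. Then $I(t)\asymp t^2/(\eta+\sigma+t)$.*

*Proof.* Put $W=Z+tg$.

(1) The lower bound is Lemma 3.3. For admissible $\psi$ and each fixed $y$, we have $\mathrm E[g\psi(y,W)\mid Z]\ge0$. Also $\mathrm E(g\mid W)=tW/(1+t^2)$. Therefore

$$\mathrm E[g\psi(Y,W)]\le\sum_{y=\pm1}\mathrm E[g\psi(y,W)]\le t\sum_{y=\pm1}\sqrt{\mathrm E\psi(y,W)^2}\le t\sqrt{2/\eta}.$$

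The last step uses $\mathrm P(Y=y\mid Z)\ge\eta$.

(2) The function $\psi(y,w)=-y\mathbf 1\{yw<0\}$ is nondecreasing in $w$. It has $\mathrm E\psi^2\le\eta+\sigma+t$ and $\mathrm E[g\psi]=t/\sqrt{2\pi(1+t^2)}$, which gives the lower bound.

For the upper bound, $I(t)\le\mathrm E[\mathrm E(g\mid Y_0,W)^2]$. Given $W$, the variable $Z+\sigma g'$ has mean $W/(1+t^2)$ and variance $\varsigma^2=\sigma^2+t^2/(1+t^2)$. Its conditional covariance with $g$ is $-t/(1+t^2)$. With $V=W/((1+t^2)\varsigma)$, the formula for a truncated normal mean gives

$$I(t)\le t^2+\frac{t^2}{\varsigma^2}\,\mathrm E\frac{\varphi(V)^2}{\Phi(V)\Phi(-V)} .$$

The density of $V$ is at most $\varsigma$, and the last ratio is integrable on $\mathbb R$. Hence $I(t)\le Ct^2/(\sigma+t)$. Combine this with part (1). □

In part (2), $\ell_t$ can thus be taken to be a scaled and smoothed perceptron loss. The table lists the resulting bounds under the conditions of Theorem 4.10, with $\nu=\eta+\sigma$. Constants in the first row depend on $\gamma$ and $\eta$.

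| Model | Best convex program ($\Theta$) | Nonconvex penalty ($O$) |
|---|---|---|
| Link bounded away from $\pm1$ | $\frac s{\epsilon^2}+\min\{\frac1{a^2},\frac s{\epsilon^2}\}\Lambda$ | $\frac s{\epsilon^2}+\frac\Lambda{a^2}$ |
| Gaussian noise and flips | $\frac{(\nu+\epsilon)s}{\epsilon^2}+\min\{\frac1{a^2},\frac{(\nu+\epsilon)s}{\epsilon^2}\}\Lambda$ | $\frac{(\nu+\epsilon)s}{\epsilon^2}+\frac{(\nu+a\sqrt s)\Lambda}{a^2}$ |
| No noise | $\frac s\epsilon+\min\{\frac1{a^2},\frac s\epsilon\}\Lambda$ | $\frac s\epsilon+\frac{\sqrt s\,\Lambda}a$ |

The first row includes the experiments of Zhu & Gu (2015), where signs are flipped with probability $0.1$. In that model, minimizing the number of sign disagreements over sparse vectors needs only $\widetilde O(s/\epsilon)$ measurements, by the bounded-noise risk bounds of Massart & Nédélec (2006). All symmetric convex programs are therefore polynomially suboptimal there.

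In the last row, take $\epsilon\Lambda\le a\sqrt s\le\sqrt\epsilon$. Every symmetric convex program then needs order $s\Lambda/\epsilon$ measurements, while the nonconvex penalty needs $O(s/\epsilon)$. The latter is optimal even when the support is known (Long, 1995, for halfspaces in dimension $s$).

## 6. Conclusions

We determined the sample complexity of symmetric convex programs in one-bit compressed sensing. The dimension-free rate of Zhu & Gu does not require nonconvexity at a constant noise level. At low noise, a nonconvex penalty reaches the oracle rate for signals on which every such program fails to do so.

The results concern a fixed signal and isotropic Gaussian measurements, and the lower bound requires at least polylogarithmic sparsity. We have not determined the sharp dependence on $\gamma$, or proved a lower bound for arbitrary nonconvex penalties.
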